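# Tight Size Bounds for Recursive Image Sketches with a Shared Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

How small does a collection of images become if each is cut recursively into buckets and every repeated patch is stored once? This is the merging step in the recursive sketch of Dikkala et al., and it also underlies quadtree DAGs, sparse voxel DAGs and binary decision diagrams. We answer the question for planar polynomial threshold shapes with a curved edge, when leaves store pixel values and patches merge under translation.

For $M\le n^2$ independent random translates at resolution $n\times n$, the best exact dictionary has expected size $\tilde\Theta((Mn)^{4/5})$. If edges may move by $t\le 1$ pixels, and the defining curves are nonsingular and cross transversally, the answer is $\tilde\Theta(\min\{(Mn)^{4/5},(Mn/t)^{2/3}\})$. The lower bounds hold for every recursive partition of polylogarithmic depth and fan-out that is fixed before the translations are drawn, whatever the shapes of its buckets. The quadtree attains them.

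We also find the exact exponent of the merged octree in every dimension. In three dimensions it is $18/11$, and there the octree is not optimal: for a randomly placed nonsingular threshold shape, slicing achieves $13/8$.

## 1 Introduction

Dikkala et al. [1] propose to represent images made from polynomial threshold functions (PTFs) by hashing pixel positions recursively. Their sketch compresses in two ways. A bucket may store a fitted polynomial, and repeated buckets are replaced by pointers into a dictionary shared by all images.

The first mechanism requires a model of the shapes. The second requires none, and it carries their larger aim of a global dictionary of parts. Their analysis does not say how much the dictionary achieves by itself, how it grows with the collection, or whether the choice of hash functions matters.

One might expect much from a good choice. Buckets can be slanted, scattered, or defined by low-order bits of the coordinates, and they can be designed for the shape in question. We show that in the plane none of this improves on the quadtree by more than polylogarithmic factors.

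**Theorem 1.1** (Informal; see Theorems 4.1, 4.2 and 5.1). *Fix a Boolean combination of planar PTFs with a curved edge. Take $M\le n^2$ independent random translates at resolution $n\times n$. Consider recursive partitions of polylogarithmic depth and fan-out, chosen without seeing the translations, with pixel values at the leaves and merging under translation.*

1. ***Exact sketches:** The smallest expected dictionary size is $\tilde\Theta((Mn)^{4/5})$.*
2. ***Near duplicates:** Suppose the defining curves are nonsingular and pairwise transversal, and pixels within distance $t\le1$ of an edge may be recolored. The smallest expected size is $\tilde\Theta(\min\{(Mn)^{4/5},(Mn/t)^{2/3}\})$.*
3. ***Optimal buckets:** The quadtree attains both bounds.*

Each of these images has an $O(\log n)$-bit description, yet the dictionary is polynomially large. Sharing it among $M$ images lowers the exact cost per image only by a factor $M^{1/5}$.

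For the standard partitions we need no randomness, and we obtain bounds up to constants.

**Theorem 1.2** (Informal; see Sections 6 and 7).

1. ***Octrees:** For every Boolean combination of PTFs in dimension $d\ge2$ with a visible point of nonzero Gaussian curvature, the exact merged $2^d$-ary tree has size $\Theta(n^{d^2(d-1)/(d^2+d-1)})$. This is $n^{4/5}$ for quadtrees and $n^{18/11}$ for octrees.*
2. ***Multiplication:** In the interleaved, most-significant-first variable order, the ordered binary decision diagram (OBDD) of the top bit of $\lambda$-bit multiplication has size $\Theta(2^{4\lambda/5})$.*
3. ***Slicing:** For a randomly translated nonsingular PTF in dimension three, quadtrees on parallel slices with one shared dictionary have expected size $O(n^{13/8})$. Note that $13/8<18/11$.*

### 1.1 Related Work

Without merging, the size of a quadtree is controlled by the perimeter [2]. Merging of equal subtrees appears in Gosper's Hashlife [3], in the work of Webber and Dillencourt [4], and in sparse voxel DAGs [5], which also have lossy versions [6]. The asymptotic analyses of merging that we know concern random trees (see [7]). We know of no earlier sharp bound for curved shapes, or of one covering arbitrary buckets.

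The closest results concern OBDDs [8]. The top bit of a product is the image of a hyperbola. Bollig proved that it needs exponential size in every variable order, and later work improved the exponent [9, 10]. We quote this literature from memory: its lower-bound exponents are far below $4/5$, and it contains the upper bound $O(2^{4\lambda/5})$. Only the lower half of Corollary 6.2 is therefore claimed as new. Balancing the number of blocks against the number of patterns is a standard method there (see also [11]).

Our proofs borrow three ideas. Counting pairs of pixels with nearly equal projections is Kaufman's argument [12]. Comparing close with distant pixels resembles Wolff's two-ends reduction [13]. Lemma C.5 is a curved version of charging each cell of an arrangement to an extreme vertex.

## 2 Setup and Preliminaries

Throughout, $n$ is a power of two, $d\ge 2$, and $[n]=\{0,\dots,n-1\}$.

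**Underlying shapes.** A *scene* $S\subset\mathbb R^d$ is a Boolean combination of sets $\{P_i\ge0\}$, where $P_1,\dots,P_k$ are nonzero polynomials. It is *regular* if $\nabla P_i\ne0$ on $\{P_i=0\}$ and any two of these gradients are linearly independent at common zeros.

Fix $0<\varrho<1/2$. An *offset* is a vector $u\in[-\varrho,\varrho]^d$, and a random offset is uniform in this cube.

**Definition 2.1** (Image). The image of $S$ with offset $u$ is $I_u(p)=\mathbb 1\{p/n-u\in S\}$ for $p\in[n]^d$. Its *edge* is $n(\partial S+u)$.

**Definition 2.2** (Curved scene). $S$ is *curved* if, near some $z_0\in(\varrho,1-\varrho)^d$, its boundary is a $C^2$ hypersurface through $z_0$ with nonzero Gaussian curvature, and $S$ lies on exactly one side of it.

**Definition 2.3** (Faithful image). For $0\le t\le1$, a binary image $J$ is *$t$-faithful* to $I_u$ if the two agree at every pixel at distance at least $t$ from the edge. For $t=0$ this means $J=I_u$.

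Constants $c,C$, and those in $O(\cdot)$, depend only on $S$, $d$ and $\varrho$. The notation $\tilde\Theta$ hides powers of $\log n$.

## 3 Representation using a Shared Dictionary

**Definition 3.1** (Hierarchy). A *hierarchy* is a rooted tree of nonempty subsets of $[n]^d$, called *buckets*. The root is $[n]^d$, the leaves are single pixels, and every other bucket is partitioned by its two or more children. The hierarchy has *complexity* $\Delta\ge\log_2n$ if every bucket has at most $\Delta$ children and every pixel lies in at most $\Delta$ buckets.

Distinct buckets with the same number of pixels are disjoint. Apart from the bound $\Delta$, this is the only property of buckets that our lower bound uses.

**Definition 3.2** (Dictionary). Given images $J_1,\dots,J_M$, a *patch* is the restriction of some $J_j$ to a bucket. Two patches are *duplicates* if a translation carries one onto the other, colors included. The *size* of the dictionary is the number of duplicate classes of nonconstant patches, plus two for the constant colors.

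We do not require duplicates to be subdivided alike, which only strengthens a lower bound. Allowing reflections, quarter turns and exchange of colors changes the size by a constant factor.

The *dyadic hierarchy* consists of the dyadic cubes, which we call *blocks*. It is the quadtree for $d=2$ and the octree for $d=3$, and its dictionary is the usual merged DAG. Other examples are k-d trees, trees of hyperplane hashes, and the hierarchies obtained by reading the coordinate bits in any fixed order. In the last case the dictionary size is at most $O(\log n)$ times the OBDD size.

Merging *near* duplicates is modeled by replacing the images with faithful ones before forming the dictionary.

## 4 Warm-up: Upper Bounds for the Dyadic Hierarchy

**Theorem 4.1.** *For any scene and any $M$ offsets, the dyadic dictionary has size $O\big((Mn^{d-1})^{d^2/(d^2+d-1)}\big)$.*

*Proof.* By Fact A.2, only $O(M(n/m)^{d-1})$ blocks of side $m$ are nonconstant.

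The patch of a block with corner $p$ is determined by the signs of $P_i(v+x/n)$, for $i\le k$ and $x\in[m]^d$, at $v=p/n-u$. These are $km^d$ polynomials in the $d$ variables $v$. By Fact A.1 there are $O(m^{d^2})$ patches of side $m$.

Sum the smaller of the two bounds over powers of two $m$. The sum is geometric on both sides of the value where $m^{d^2+d-1}=Mn^{d-1}$. ∎

**Theorem 4.2.** *Let $S$ be regular and $0<t\le1$. For any $M$ offsets there are $t$-faithful images whose dyadic dictionary has size*
$$O\Big(\big(M(n/t)^{d-1}\big)^{d/(2d-1)}+E\Big).$$
*Here $E=0$ if $k=1$. Otherwise $E=M\log n$ for $d=2$, and $E=Mn^{d-2}$ for $d\ge3$.*

The proof, in Appendix B, rounds the position of the edge within each block.

For $d=2$ put
$$\Phi=\min\{(Mn)^{4/5},\,(Mn/t)^{2/3}\},$$
with $\Phi=(Mn)^{4/5}$ when $t=0$. For $M\le n^2$ and regular $S$, the two theorems give size $O(\Phi\log n)$.

## 5 Sketching Curved Images with Arbitrary Buckets

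**Theorem 5.1** (Main theorem). *Let $S\subset\mathbb R^2$ be curved, $0\le t\le1$ and $1\le M\le n^2$. Fix any hierarchy of complexity $\Delta$. Draw $M$ independent random offsets, and then choose $t$-faithful images $J_1,\dots,J_M$ in any way. The expected size of their dictionary is at least $c\,\Phi/\Delta^{C}$.*

The hierarchy may depend on $S$, $M$ and $t$, and it may be random as long as it is independent of the offsets. The proof does not use that $S$ is algebraic.

Here is an overview; Appendix C has the details. Call two pixels *partners* if their heights above the edge differ by at most a small parameter $w$. We follow a pixel down the hierarchy until most of its remaining partners are close to it. Just before this happens, its bucket contains a distant partner, and with reasonable probability the edge passes between the two.

Such a pair restricts the duplicates of the patch. Of any two duplicates with similarly oriented pairs, one must carry its pair to a position very near the edge in the other.

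Two density requirements now conflict. To contain a partner for a typical slope of the edge, a bucket must have many pixels. To have many duplicates of this kind, it must have many translates in the hierarchy. These translates are disjoint, so there is not enough room for both.

## 6 Quadtrees and Octrees at Every Offset

**Theorem 6.1.** *Let $S\subset\mathbb R^d$ be curved, let $0\le t\le1$, and put $\tau=\max\{t,\,n^{-(d-1)^2/(d^2+d-1)}\}$. For all large $n$, every offset and every $t$-faithful image, the dyadic dictionary contains at least*
$$c\,(n/\tau)^{d(d-1)/(2d-1)}$$
*different patches of a single side length.*

The proof is in Appendix D. For $t=0$ the exponent is $d^2(d-1)/(d^2+d-1)$, matching Theorem 4.1. For $t>0$, Section 4 gives a matching upper bound whenever $S$ is regular and either $d\le3$ or $k=1$. For a ball, allowing the surface to move by one voxel lowers the size from $\Theta(n^{18/11})$ to $\Theta(n^{6/5})$.

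**Corollary 6.2.** *In the order $x_{\lambda-1},y_{\lambda-1},\dots,x_0,y_0$, the OBDD of the top bit of the $2\lambda$-bit product $xy$ has size $\Theta(2^{4\lambda/5})$.*

*Proof.* This function is the image of $\{xy\ge1/2\}$ with $n=2^\lambda$ and $u=0$. Its subfunctions after an even number of variables are the quadtree patches. Each odd level has at most twice as many subfunctions as the level before it. Apply Theorems 4.1 and 6.1. ∎

## 7 Slicing Beats the Octree

The *sliced hierarchy* on $[n]^3$ halves the range of the third coordinate until single slices remain, and then uses a quadtree in each slice. It has complexity $O(\log n)$.

**Theorem 7.1.** *Let $S=\{P\ge0\}\subset\mathbb R^3$ be regular. At a random offset, the exact dictionary of the sliced hierarchy has expected size $O(n^{13/8})$.*

The proof is in Appendix E. Flat buckets meet the surface more often than cubes do, but their patches do not record the slope across slices. If $S$ is also curved, Theorem 6.1 shows that the octree is polynomially larger.

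## 8 Limitations

Our sketches have pixel-valued leaves. The results do not contradict the logarithmic sizes stated in [1] for sketches with polynomial leaves. They show that, in the model of Section 3, merging cannot take the place of those leaves.

Theorem 5.1 needs random offsets and a hierarchy chosen before them. In particular, we do not prove Corollary 6.2 for every variable order. We also do not determine the best hierarchy in dimension three or higher.

## A Additional Preliminaries

**Fact A.1** (Warren's bound, in the form of [14]). For fixed degree and dimension $d$, any $N$ real polynomials on $\mathbb R^d$ realize $O(N^d)$ sign vectors in $\{-,0,+\}^N$.

**Fact A.2** (from [15]). The zero set of a nonzero polynomial of fixed degree meets $O(g^{d-1})$ cells of a $g\times\dots\times g$ grid of cubes.

**Fact A.3** (from Minkowski's second theorem [16]). Let $\mathcal K\subset\mathbb R^d$ be a centered box of volume $2^d$. If a lattice of determinant one has no nonzero point in $\eta\mathcal K$, then every translate of $d\eta^{1-d}\mathcal K$ contains a lattice point.

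## B Full Details on Merging Near Duplicates

We prove Theorem 4.2. Put $\sigma_i(z)=nP_i(z/n)$, so that the color of pixel $p$ depends on the signs of $\sigma_i(p-nu)$. Ignore any $P_i$ without real zeros. On a fixed ball of radius $O(n)$, regularity gives
$$|\nabla\sigma_i|\le C,\qquad |\nabla^2\sigma_i|\le C/n,\qquad |\sigma_i(z)|\ge c\,\operatorname{dist}(z,\{\sigma_i=0\}).$$

**Lemma B.1.** *Let $0<\eta\le1\le m\le n$. The points $z$ of the ball with $|\sigma_i(z)|\le Cm$ split into $O((m/\eta)^d)$ classes of diameter at most $\eta n/m$. Within a class, the functions $\sigma_i(z+\cdot)$ differ by at most $\eta$ on $[0,m]^d$.*

*Proof.* For $x\in[0,m]^d$,
$$|\sigma_i(z+x)-\sigma_i(z'+x)|\le|\sigma_i(z)-\sigma_i(z')|+Cm|z-z'|/n.$$
Cover the points by $O((n/e)^{d-1}(1+m/e))$ cubes of side $e=c\eta n/m$. Split each cube into $O(\min\{m,e\}/\eta)$ classes according to the value of $\sigma_i$, at precision $\eta/2$. The product of the two counts is $O((m/\eta)^d)$. ∎

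Fix a power of two $m_*\le n$ and put $\eta_m=c't\sqrt{m/m_*}$, with $c'$ small. For each $i$ and each $m\le m_*$, fix a representative of every class of Lemma B.1 with $\eta=\eta_m$.

Descend the tree of each image. Start rounding at the first nonconstant block on a branch that has side at most $m_*$ and whose unit neighborhood meets only one zero set, say the $i$th. On this block the image is $\mathbb 1\{\sigma_i(z+\cdot)\ge0\}$ or its complement. Replace $z$ by its representative. Do the same for each nonconstant child of the resulting patch, and continue recursively.

The positions drift by at most $\sum_m\eta_mn/m=O(n)$, so they stay in a fixed ball. The value of $\sigma_i$ at a pixel changes by at most $\sum_m\eta_m=O(c't)$. A recolored pixel is thus at distance less than $t$ from the $i$th zero set. In the unit neighborhood of the block, that zero set is part of the edge. So the new image is $t$-faithful.

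There are three kinds of nonconstant patches.

- Blocks of side greater than $m_*$ contribute $O(M(n/m_*)^{d-1})$.
- A rounded patch is determined by $i$, its side, its representative and a choice of colors. These contribute $O(\sum_{m\le m_*}(m/\eta_m)^d)=O((m_*/t)^d)$.
- The remaining blocks lie near two zero sets. By transversality each image has $O((n/m)^{d-2})$ of them of side $m$, for a total of $O(E)$.

Take $m_*\asymp(Mn^{d-1}t^d)^{1/(2d-1)}$. If this exceeds $n$, take $m_*=n$, and the first kind disappears. If it is less than $1$, the claimed bound follows from the trivial bound $O(Mn^{d-1})$. ∎

## C Full Details on Arbitrary Buckets

We prove Theorem 5.1.

### C.1 Coordinates and parameters

Put the origin at a pixel nearest to $nz_0$. After exchanging axes or colors if necessary, the edge near the origin at offset zero is the graph of a function $\varphi$ with
$$|\varphi'|\le C,\qquad c/n\le|\varphi''|\le C/n.$$
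Write $nu_j=(a_j,b_j)$. The *height* of a pixel $z=(z_1,z_2)$ in image $j$ is
$$\delta_j(z)=z_2-b_j-\varphi(z_1-a_j).$$

For a small constant $r$, let $Q$ and $Q^+$ be the sets of pixels with $|z|_\infty\le rn$ and $|z|_\infty\le2rn$. Call image $j$ *active* if $|a_j|\le rn$ and $|b_j|\le C_1rn$. Choose $C_1$ so that the second condition holds whenever the first does and some pixel of $Q$ has $|\delta_j|\le rn$.

Choose $r$ small enough that all these offsets are permitted, that $Q^+$ lies in the grid, and that for some $C_0\ge1$ every active image satisfies, on $Q^+$,
$$\delta_j(z)<-C_0t\ \Rightarrow\ J_j(z)=1,\qquad \delta_j(z)>C_0t\ \Rightarrow\ J_j(z)=0. \tag{1}$$

Set
$$\epsilon=c_0\Delta^{-3},\qquad \tau=\max\{t,(Mn)^{-1/5}\},\qquad w=4C_0\tau/\epsilon,\qquad L_0=(Mnw^2)^{1/3}.$$
The constant $c_0$ is chosen small after all the others. Note that $\Phi=(Mn/\tau)^{2/3}$.

We may assume that $n$ is large and $\Delta\le n^{1/100}$, since otherwise the theorem is trivial. Discarding images cannot increase the size. At the cost of a factor $\epsilon^{O(1)}$ in $\Phi$, we may therefore assume $M\le c\epsilon^8n^2$. Then $L_0/w$ is larger than any given constant, and
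$$wL_0\ge1,\qquad L_0<\epsilon^2n/2,\qquad Mnw^3/L_0^2=wL_0. \tag{2}$$
A *scale* is a number $2^iL_0\le n$ with $i\ge0$. There are $O(\log n)$ scales.

Differences of heights depend on $a_j$ but not on $b_j$. In the next subsection we drop the index $j$ and take $a$ uniform in $[-rn,rn]$.

### C.2 Most pixels have a useful partner

**Lemma C.1.** *For distinct $z,z'\in Q^+$ and $v>0$, we have $\Pr_a[\,|\delta(z')-\delta(z)|\le v\,]\le Cv/|z'-z|$.*

*Proof.* This is trivial if $|z'-z|\le C'v$ for a large constant $C'$. Otherwise, since $\varphi'$ is bounded, the event can occur only if $|z_1'-z_1|\ge c|z'-z|$. The derivative of $\delta(z')-\delta(z)$ in $a$ then has constant sign and magnitude comparable to $|z'-z|/n$. ∎

Fix $p\in Q$ and write $\gamma(z)=\delta(z)-\delta(p)$. A *partner* of $p$ is a pixel $z\in Q$ with $|\gamma(z)|\le w$; this includes $p$. It is *close* if $|z-p|<L_0$. It *has scale $L$* if $L\le|z-p|<2L$. For a bucket $B\ni p$ define:

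- $N(B)$, the number of partners in $B$, and $N_L(B)$, the number of those having scale $L$;
- $\nu(B,L)$, the number of pixels of $B$ within distance $2L$ of $p$;
- $A(B)$, the set of $h\in\mathbb Z^2$ with $|h|\le rn$ such that $B+h$ is a bucket.

The quantities $\nu(B,L)$ and $A(B)$ do not depend on the offsets. The buckets $B+h$ are disjoint, so for scales $L$ and $R$,
$$|A(B)|\le \frac{n^2}{\nu(B,L)},\qquad |\{h\in A(B):|h|<2R\}|\le\frac{C(R+L)^2}{\nu(B,L)}. \tag{3}$$

Let $C_2$ be a large constant, specified in Lemma C.4. Call $(p,a)$ *good* if the following hold for all buckets $B\ni p$ and all scales $L,R$.

- **(G1)** $p$ has at least $\epsilon wn$ partners.
- **(G2)** If $B^-$ is the child of $B$ containing $p$, then $N(B^-)\ge\epsilon N(B)$.
- **(G3)** At most $wL_0/\epsilon$ pixels $z\in Q^+$ satisfy $|z-p|\le2L_0$ and $|\gamma(z)|\le C_2w$.
- **(G4)** $N_L(B)\le w\,\nu(B,L)/(\epsilon L)$.
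- **(G5)** If $N_L(B)>0$, then some partner of scale $L$ in $B$ has $|\gamma|>\epsilon w$.
- **(G6)** At most $w(R+L)^2/(\epsilon R\,\nu(B,L))$ vectors $h\in A(B)$ satisfy $R\le|h|<2R$ and $|\gamma(p+h)|\le3w$.

**Lemma C.2.** *A uniformly random pair $(p,a)$ is good with probability at least $1/2$.*

*Proof.* First fix $a$, and cut the range of heights of $Q$ into $O(n/w)$ intervals of length $w$. Pixels in one interval are partners. An interval containing a pixel that violates (G1) has fewer than $\epsilon wn$ pixels. So $O(\epsilon n^2)$ pixels violate (G1).

Fix a bucket $B$ and a child $B^-$, and suppose an interval contains a pixel violating (G2) for them. The number of pixels of $B^-\cap Q$ in that interval is less than $\epsilon$ times the number of pixels of $B\cap Q$ in it and its two neighbors. So at most $3\epsilon|B\cap Q|$ pixels violate (G2) for this pair. Summing over pairs gives at most $3\epsilon\Delta^2|Q|$.

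Now fix $p$. By Lemma C.1 and (2), the count in (G3) has expectation at most $1+CwL_0\le C'wL_0$. By Lemma C.1 and (3), the counts in (G4) and (G6) have expectations at most $C\epsilon$ times the stated thresholds. By Markov's inequality, each of these conditions fails with probability $O(\epsilon)$ for fixed $B,L,R$.

Suppose (G5) fails at $a$ for given $B$ and $L$, and let $q\in B$ be a partner of scale $L$. Then $|\gamma(q)|\le\epsilon w$. Since $L$ is much larger than $w$, the derivative of $\gamma(q)$ in $a$ has constant sign and magnitude comparable to $L/n$. Hence $\epsilon w<|\gamma(q)|\le w$ at every $a'$ with
$$C\epsilon wn/L<|a'-a|\le cwn/L,$$
and (G5) holds at those $a'$. The failures thus occupy an $O(\epsilon)$ fraction of every interval of length $cwn/L$. Their probability is $O(\epsilon)$.

There are $O(\Delta\log^2n)$ triples $(B,L,R)$. The total failure probability is $O(\epsilon\Delta^3)$, which is at most $1/2$ for small $c_0$. ∎

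**Lemma C.3.** *For every good $(p,a)$ there are a bucket $B\ni p$, a scale $L$ and a pixel $q\in B$ such that, with $\mu=N(B)$:*

1. *$B$ contains at least $\epsilon\mu/2$ close partners of $p$;*
2. *$\nu(B,L)\ge\epsilon^2\mu L/w$;*
3. *$q$ is a partner of scale $L$ with $\epsilon w<|\gamma(q)|\le w$.*

*Proof.* By (G1), (G3) and (2), fewer than half of the partners in the root are close. In the leaf $\{p\}$, the only partner is close. Let $B$ be the smallest bucket containing $p$ in which at most half of the partners are close.

Its child $B^-\ni p$ has more than $N(B^-)/2$ close partners, so (G2) gives item 1. At least $\mu/2$ partners in $B$ are not close. Hence some scale has $N_L(B)\ge c\mu/\log n\ge\epsilon\mu$. Items 2 and 3 now follow from (G4) and (G5). ∎

Fix one such choice of $(B,L,q)$ for each good $(p,a)$.

### C.3 Marks and echoes

Call $(j,p)$ a *candidate* if image $j$ is active, $(p,a_j)$ is good, and $\delta_j(p)$ and $\delta_j(q)$ have opposite signs and absolute values greater than $C_0t$. Both heights then lie in $[-w,w]$. By (1), the patch of $J_j$ on $B$ is nonconstant.

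For good $(p,a_j)$, the values of $b_j$ that give a candidate form an interval of length at least $\epsilon w-2C_0t\ge\epsilon w/2$. Since $|Q|\ge cn^2$, Lemma C.2 gives
$$\mathbb E[\#\text{candidates}]\ge c\,\epsilon wMn. \tag{4}$$

An *echo* of a candidate $(j,p)$ is a pair $(j',h)$ such that image $j'$ is active, $h\in A(B)$, and
$$|\delta_{j'}(p+h)|\le2w,\qquad|\delta_{j'}(q+h)|\le2w.$$
In particular, $(j,0)$ is an echo.

**Lemma C.4.** *Condition on the offset of image $j$, and suppose $(j,p)$ is a candidate. With probability at least $1/2$, it has at most $CwL_0/(\epsilon^4\mu)$ echoes.*

*Proof.* *Other images.* Fix $j'\ne j$ and $h\in A(B)$. By Lemma C.1, the two heights differ by at most $4w$ with probability $O(w/L)$ over $a_{j'}$. Given $a_{j'}$, the first lies in $[-2w,2w]$ with probability $O(w/n)$ over $b_{j'}$. By (3), Lemma C.3(2) and (2), the expected number of these echoes is at most
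$$\frac{CMn^2}{\nu(B,L)}\cdot\frac{w^2}{Ln}\le\frac{CMnw^3}{\epsilon^2\mu L^2}\le\frac{CwL_0}{\epsilon^2\mu}.$$
Apply Markov's inequality.

*The same image.* Let $(j,h)$ be an echo. The difference $\delta_j(z+h)-\delta_j(z)$ depends only on $z_1$; call it $D(z_1)$. Its derivative has constant sign and magnitude comparable to $|h_1|/n$.

We have $|D|\le3w$ at both $p_1$ and $q_1$, and $|p_1-q_1|\ge cL$. Therefore $|h_1|\le Cnw/L$. Also $|h_2|\le C|h_1|+3w$. Altogether,
$$|h|\le Cnw/L,\qquad |D'|\le Cw/L,\qquad|\gamma(p+h)|\le3w. \tag{5}$$

Consider first the echoes with $R\le|h|<2R$ for a scale $R$. If there are any, (5) gives $RL\le Cnw$. By (G6) and Lemma C.3(2), their number is at most
$$\frac{w^2}{\epsilon^3\mu}\cdot\frac{(R+L)^2}{RL}\le\frac{w^2}{\epsilon^3\mu}\cdot\frac{4RL}{L_0^2}\le\frac{Cnw^3}{\epsilon^3\mu L_0^2}\le\frac{CwL_0}{\epsilon^3\mu}.$$
Summing over $R$ costs a factor $O(\log n)=O(1/\epsilon)$.

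Consider next the echoes with $|h|<L_0$. Let $z\in B$ be a close partner of $p$. Then $|z+h-p|\le2L_0$, and by (5),
$$|\gamma(z+h)|\le w+3w+CL_0w/L\le C_2w.$$
This fixes $C_2$. The pixels $z+h$ are distinct for distinct pairs $(z,h)$, because the buckets $B+h$ are disjoint. By (G3) and Lemma C.3(1), there are at most $2wL_0/(\epsilon^2\mu)$ such echoes. ∎

A *mark* is a candidate that satisfies the bound of Lemma C.4. By (4), the expected number of marks is at least $c\epsilon wMn$. The *orientation* of a mark is the sign of the height of the left one of $p$ and $q$.

**Lemma C.5.** *Let two marks have the same orientation and lie on duplicate patches $(j,B)$ and $(j',B+h)$, with $|h|\le rn$. Then $(j',h)$ is an echo of the first mark, or $(j,-h)$ is an echo of the second.*

*Proof.* The function
$$D(z_1)=\delta_{j'}(z+h)-\delta_j(z)=\text{const}-\varphi(z_1+h_1-a_{j'})+\varphi(z_1-a_j)$$
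is monotone, because $\varphi'$ is. Exchanging the two marks reverses its direction.

Suppose the left pixels have negative height. After an exchange if necessary, $D$ is nonincreasing. Let $z^-$ and $z^+$ be the left and right pixels of the first mark. By (1) they have colors $1$ and $0$. Their translates have the same colors, so (1) gives
$$\delta_{j'}(z^-+h)\le C_0t,\qquad\delta_{j'}(z^++h)\ge-C_0t.$$
Since $D$ is nonincreasing,
$$\delta_{j'}(z^++h)-\delta_{j'}(z^-+h)\le\delta_j(z^+)-\delta_j(z^-)\le w.$$
Both translated heights therefore have absolute value at most $w+C_0t\le2w$.

For the other orientation, arrange that $D$ is nondecreasing and reverse the inequalities. ∎

### C.4 Counting dictionary entries

Tile the grid by squares of side $rn/2$. Fix a dictionary entry, and group the marks on its patches by three features:

- their orientation;
- the power of two $\mu_0$ with $\mu_0\le\mu<2\mu_0$;
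- the tile containing the lexicographically first pixel of $B$.

There are $O(\log n)$ groups.

Suppose a group involves $K$ different pairs $(j,B)$, and choose one mark from each. Lemma C.5 applies to any two of them. By averaging, one of the chosen marks has at least $(K-1)/2$ echoes besides $(j,0)$. Hence $K\le CwL_0/(\epsilon^4\mu_0)$.

On a fixed pair $(j,B)$, the marked pixels of positive height are all partners of one another, and so are those of negative height. The group thus has at most $4\mu_0$ marks on each pair, and at most $CwL_0/\epsilon^4$ marks in all.

Each dictionary entry therefore accounts for at most $CwL_0/\epsilon^5$ marks, and
$$\mathbb E[\text{size}]\ge\frac{c\,\epsilon wMn}{wL_0/\epsilon^5}=c\,\epsilon^6\Big(\frac{Mn}{w}\Big)^{2/3}\ge c\,\epsilon^7\Phi.$$
This proves Theorem 5.1. ∎

## D Full Details on the Dyadic Lower Bound

We prove Theorem 6.1. Near the curved point, write the edge as a graph $y=\varphi(x)$ over a cube $X\subset\mathbb R^{d-1}$ of side $cn$, with bounded gradient. Let $\delta(x,y)=y-\varphi(x)$. As in (1), colors near the graph are forced where $|\delta|>C_0t$.

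Shrink and move $X$, uniformly in the offset, so that two conditions hold. First, $n\nabla^2\varphi$ is close to a fixed invertible matrix. Second, $\partial_1\varphi$ stays a constant distance from the integers. The second is possible because the gradient map is open.

Choose a power of two $m\asymp(n^{d-1}\tau^d)^{1/(2d-1)}$. The definition of $\tau$ gives
$$\tau^{-1/(d-1)}\le Cm,\qquad m^2/n=o(\tau),\qquad (n/m)^{d-1}\asymp(n/\tau)^{d(d-1)/(2d-1)}. \tag{6}$$
A *column* is a dyadic cube of side $m$ inside $X$. For a column with center $x_i$, let $B_i$ be the block containing $(x_i,\varphi(x_i))$.

**Step 1: many blocks have pixels just above and just below the edge.** Between columns adjacent in the first coordinate, $\varphi(x_i)/m$ changes by an amount bounded away from the integers. So for at least a third of the columns, $\varphi(x_i)$ is at distance at least $cm$ from the top and bottom of $B_i$. For these there is a cube $X_i$ of side $c_1m$, centered at $x_i$, over which the graph stays at least $cm/2$ from the top and bottom.

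Let $\eta$ and $\kappa$ be small constants and put $\ell=\kappa\tau^{-1/(d-1)}$. Write $\|\cdot\|$ for the distance to the nearest integer. If $\ell>1$, discard the column when $\theta=\nabla\varphi(x_i)$ satisfies
$$\|\theta\cdot v\|\le\eta\ell^{1-d}\quad\text{for some }v\in\mathbb Z^{d-1}\text{ with }0<|v|_\infty\le\eta\ell.$$
Across a column, $\nabla\varphi\cdot v$ changes by $O(\eta\ell m/n)$, which is at most $\eta\ell^{1-d}$ by (6). Also $x\mapsto n\nabla\varphi(x)$ is bi-Lipschitz. Each $v$ therefore discards an $O(\eta\ell^{1-d})$ fraction of the columns, for a total of $O(\eta^d)$. Fix $\eta$ so that this total is below $1/10$.

Call the surviving columns that also have a cube $X_i$ *useful*. There are at least $c(n/m)^{d-1}$ of them.

For a useful column, apply Fact A.3 to the lattice $\{(v,y-\theta\cdot v):v\in\mathbb Z^{d-1},\,y\in\mathbb Z\}$ and the box
$$\mathcal K=[-\ell,\ell]^{d-1}\times[-\ell^{1-d},\ell^{1-d}].$$
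The graph is within $O(m^2/n)$ of its tangent plane over the column. Take $\kappa$ small, and then $w=C_3\tau$ with $C_3$ large. We obtain the following for a constant $c_2$ that we may make as small as we wish.

$(\ast)$ Over every cube of side $c_2m$ in $X_i$, the block $B_i$ has a pixel with height in $[w,2w]$ and a pixel with height in $[-2w,-w]$.

If $\ell\le1$, then $w\ge1$ and $(\ast)$ is immediate. We also ensure $w>C_0t$, so the blocks of useful columns are nonconstant.

**Step 2: duplicates have nearly the same tangent plane.** Suppose two different useful columns have duplicate patches, with $B_{i'}=B_i+m(e,f)$, where $e\in\mathbb Z^{d-1}\setminus\{0\}$ and $f\in\mathbb Z$. Translation changes heights by
$$D(x)=mf-\varphi(x+me)+\varphi(x).$$
The pixels in $(\ast)$ keep their colors. So in each cube of side $c_2m$ in $X_i$, we have $D\ge-3w$ somewhere and $D\le3w$ somewhere. By continuity, $|D|\le3w$ somewhere in that cube.

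Apply this near the $d$ vertices of a nondegenerate simplex of diameter comparable to $m$ in $X_i$. On $X_i$ the function $D$ is affine up to an error $O(m^2/n)=O(w)$. It follows that $|D(x_i)|\le Cw$ and $|\nabla D(x_i)|\le Cw/m$. Since $|\nabla D|\asymp m|e|/n$,
$$|e|\le\frac{Cnw}{m^2},\qquad\|g_e(x_i)\|\le\frac{Cw}{m},\qquad\text{where } g_e(x)=\frac{\varphi(x+me)-\varphi(x)}{m}. \tag{7}$$

**Step 3: few pairs satisfy (7).** Fix $e$. Some partial derivative of $g_e$ has constant sign and magnitude comparable to $|e|/n$. Along a line of columns in that direction, $g_e$ moves in steps comparable to $m|e|/n$ and passes $O(|e|)$ integers.

Each integer is within $Cw/m$ of $O(1+nw/(m^2|e|))$ of these values. By the first bound in (7), this is $O(nw/(m^2|e|))$. Each line thus contains $O(nw/m^2)$ solutions.

There are $O((n/m)^{d-2})$ lines and $O((nw/m^2)^{d-1})$ vectors $e$. The number of duplicate pairs is therefore at most
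$$C\Big(\frac{nw}{m^2}\Big)^d\Big(\frac nm\Big)^{d-2}=C\Big(\frac nm\Big)^{d-1}\frac{n^{d-1}w^d}{m^{2d-1}}=O\big((n/m)^{d-1}\big).$$
By Cauchy–Schwarz, the useful columns give $\Omega((n/m)^{d-1})$ different patches. Now use (6). ∎

## E Full Details on Slicing

**Lemma E.1.** *The number of sets $\{(x,y)\in[m]^2:y\le\beta+\theta x+\kappa x^2\}$ with $\beta,\theta\in\mathbb R$ and $|\kappa|\le\kappa_0$ is $O(m^4+\kappa_0m^7)$.*

*Proof.* Perturb the parameters so that no pixel lies on the parabola and $\kappa\ne0$. By symmetry, consider $0<\kappa\le2\kappa_0$.

For fixed $\kappa$, each pixel gives a line in the $(\theta,\beta)$-plane, and the sets correspond to the $O(m^4)$ faces of this arrangement. As $\kappa$ increases, the lines keep their directions and no two coincide. New faces appear only where $\rho\ge3$ lines become concurrent, and each such event creates $O(\rho^2)=O(\binom\rho3)$ of them.

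Three concurrent lines correspond to three pixels on one parabola. The determinant of these pixels, that is, twice the area of their triangle, has absolute value in $(0,H]$, where $H=2\kappa_0m^3$. A triple determines $\kappa$, so it suffices to count such triples.

Fix two pixels $p,q$, with $q-p$ equal to $g$ times a primitive vector. The determinant is a nonzero multiple of $g$, so it takes at most $2H/g$ values. Each value allows $O(mg/|q-p|)$ third pixels. Summing $O(Hm/|q-p|)$ over $p$ and $q$ gives $O(Hm^4)$. ∎

*Proof of Theorem 7.1.* The buckets containing several slices number less than $n$.

Put $\sigma(z)=nP(z/n-u)$. On any region of radius $O(n)$ we have $|\nabla^i\sigma|\le Cn^{1-i}$ for $1\le i\le3$. Regularity gives, for each voxel $p$,
$$\Pr_u[\,|\sigma(p)|\le\eta\,]\le C\eta/n. \tag{8}$$
There are $n^3/m^2$ squares of side $m$. Classify them by the norm of the gradient of $\sigma$ within the slice, evaluated at a corner.

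If this norm is $O(m/n)$, a nonconstant square has $|\sigma|=O(m^2/n)$ at its corner. By (8), the expected number of these is $O(n)$ for each $m$.

Otherwise the norm lies in $[\rho,2\rho)$ for a power of two $\rho$ with $C'm/n\le\rho\le C$, where $C'$ is large. A nonconstant square now has $|\sigma|=O(\rho m)$ at its corner. The expected number of these is $O(\rho n^2/m)$.

In such a square the edge is a graph over one of the two axes. Its second derivative is $O(1/(\rho n))$ and its third is $O(1/(\rho n)^2)$. Replacing the graph by a Taylor parabola recolors only voxels with $|\sigma|=O(m^3/(\rho n^2))$. By (8), the expected number of these voxels in the whole grid is $O(m^3/\rho)$.

Every square without such a voxel has one of the patterns of Lemma E.1, with $\kappa_0=O(1/(\rho n))$, up to exchanging axes or colors. So the expected number of different patches for the pair $(m,\rho)$ is at most
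$$C\min\Big\{\frac{\rho n^2}{m},\ m^4+\frac{m^7}{\rho n}+\frac{m^3}{\rho}\Big\}.$$
Summing over powers of two $m$ gives
$$O\big(\rho^{4/5}n^{8/5}+\rho^{3/4}n^{13/8}+\rho^{1/2}n^{3/2}\big).$$
Summing over powers of two $\rho\le C$ gives $O(n^{13/8})$. ∎
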